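# A PRIMAL-DUAL INTERIOR-POINT METHOD WITH A SPARSE BARRIER TERM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The search direction of Cho's exponential kernel function is the affine scaling direction plus a nonnegative barrier term, which concentrates on the smallest complementarity products as the kernel becomes steeper. We ask how many nonzero components such a term needs. For every $1\le k\le n$ we give a feasible interior-point method whose barrier term has at most $k$ nonzero components. From a well-centered point with duality gap $n$, it reaches gap $\epsilon$ in $\mathcal O(\sqrt{n/k}\,\log\frac n\epsilon)$ iterations, each using one factorization and at most $k+1$ solves. For large $n$, $\epsilon\le1$ and $k\le n/\log^4\frac n\epsilon$, this order is optimal among all methods that use nonnegative $k$-sparse barrier terms and keep their iterates in a fixed wide neighborhood.

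## 1. Introduction

We consider the linear optimization (LO) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$. In this introduction the initial duality gap is $n$, the required gap is $\epsilon$, and $L:=\log\frac n\epsilon$.

Peng et al. ([14]) and Bai et al. ([3]) developed interior-point methods (IPMs) whose directions come from kernel functions. Cho ([4]) introduced the kernel

$$\psi(t)=\frac{(\log p)(t^2-1)}2+\frac{p^{q(1/t-1)}-1}q,\qquad p\ge e,\ q\ge1,\tag{1.2}$$

and proved the large-update bound $\mathcal O((\log p)^{5/2}\sqrt n\,(\log n)L)$ for a suitable $q$. Up to the factor $\log p$, the direction is determined by

$$s\Delta x+x\Delta s=-xs+\mu\,v^{-1}p^{q(1/v-1)},\qquad v=\sqrt{xs/\mu}.\tag{1.3}$$

The first term on the right gives the primal-dual affine scaling direction. The second, the *barrier term*, is positive. As $q$ grows, its components become exponentially small compared with those at which $v_i$ is smallest. This suggests a question: *what is the best iteration bound if the barrier term may have only $k$ nonzero components?*

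We show that the answer is $\Theta(\sqrt{n/k}\,L)$, in the following sense.

- For every $1\le k\le n$, an explicit algorithm attains this bound from a well-centered start (Theorem 4.3). Its iterates lie in a large-update neighborhood of (1.2) for all $p$ and $q$. For $k=1$ its direction is (1.3), for a suitable $\mu$, with at most one barrier component retained. For larger $k$ the barrier term is computed by repeated solves with one matrix.
- For large $n$, $\epsilon\le1$ and $k\le n/L^4$, no choice of step sizes and nonnegative $k$-sparse barrier terms does better, provided the iterates stay in a fixed wide neighborhood (Theorem 5.4).

An iteration here means one factorization followed by one straight step. The total number of solves is $\mathcal O(\sqrt{nk}\,L)$, and we claim no improvement in the arithmetic complexity of LO.

The closest earlier results are as follows. With no barrier term, Monteiro et al. ([12]) obtained $\mathcal O(nL^2)$ iterations. Mizuno and Nagasawa ([11]) combined affine scaling with full centering steps. Ai and Zhang ([1]) obtained $\mathcal O(\sqrt nL)$ in a wide neighborhood, with no limit on the number of corrected components. Cohen et al. ([5]) randomly sparsify the whole right-hand side to about $\sqrt n$ components and keep the bound $\sqrt nL$ up to logarithmic factors. We know of no earlier $\mathcal O(\sqrt nL)$ bound with one centered component per iteration, and of no sharp dependence on $k$.

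Reusing a factorization to correct the components that block a long step is the idea of Gondzio's multiple centrality correctors ([7]). Our procedure is of this kind and has a guaranteed gain. The fact that few variables change much during several short steps underlies partial updating ([8, 18, 5]). The recent method [19] takes $\mathcal O(L)$ long steps and recenters by solving a nonlinear fixed-point equation.

Earlier lower bounds include $n^{1/3}$ for long-step methods ([17]) and nearly $\sqrt n$ for certain path-following methods ([6, 13]). The exponential bounds of [2] use data of very large size. We borrow the use of repeated constraints from [6].

Section 2 defines sparse steps, and Section 3 constructs the barrier term. Section 4 states and analyzes the algorithm. Section 5 proves the lower bound, and Section 6 concludes.

Operations and inequalities on vectors are componentwise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The vector $v_J$ agrees with $v$ on the index set $J$ and is zero elsewhere.

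## 2. Preliminaries

A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. We assume that one exists. Then for each $\mu>0$ there is a unique strictly feasible triple with $xs=\mu\mathbf e$, the $\mu$-center ([15]). For $0<\gamma\le1$, the *wide neighborhood* $\mathcal N(\gamma)$ consists of the strictly feasible triples with

$$xs\ge\gamma\,\frac{x^Ts}n\,\mathbf e .$$

**Definition 2.1.** A step from a strictly feasible $(x,y,s)$ to a strictly feasible $(x_+,y_+,s_+)=(x+\Delta x,y+\Delta y,s+\Delta s)$ is *$k$-sparse* if

$$s\Delta x+x\Delta s=-\alpha xs+g\tag{2.1}$$

for some $\alpha\ge0$ and some $g\ge0$ with at most $k$ nonzero components. We call $g$ the barrier term. The step size is absorbed in $\alpha$ and $g$.

For $\mu>0$ we use the scaled vectors

$$v:=\sqrt{xs/\mu},\qquad d_x:=v\Delta x/x,\qquad d_s:=v\Delta s/s .$$

Given $r\in\mathbf R^n$, consider the Newton system

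$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vr.\tag{2.2}$$

Its solution is $d_x=Pr$, $d_s=r-Pr$, where $P$ is the orthogonal projection onto the null space of $A\,\mathrm{diag}(x/v)$. The map $Rr:=2Pr-r$ is orthogonal, and evaluating it takes one solve of (2.2). With $w:=Rr=d_x-d_s$ we have

$$x_+=\frac xv\Big(v+\frac{r+w}2\Big),\qquad s_+=\frac sv\Big(v+\frac{r-w}2\Big),\qquad x_+^Ts_+=\mu(\|v\|^2+v^Tr).\tag{2.3}$$

The proximity function of [4] is $\Psi(v):=\sum_i\psi(v_i)$. For fixed $p$, the large-update method there uses a threshold $\mathcal O(n)$ and $q=\Theta(\log n)$. The next lemma relates this setting to $\mathcal N(\gamma)$.

**Lemma 2.2.** *Let $(x,y,s)$ be strictly feasible and $\sigma:=q\log p$.*

*(i) If $v\ge\mathbf e$, then $\Psi(v)\le\frac{\log p}2(\|v\|^2-n)$.*

*(ii) If $\Psi(v)\le\tau_0n\log p$ and $\sigma\ge\sigma_0\log n$ with $\tau_0,\sigma_0>0$, then $(x,y,s)\in\mathcal N(\gamma)$ for some $\gamma$ depending only on $\tau_0$ and $\sigma_0$.*

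*Proof:* We have $\sigma\ge1$ and

$$0\le\frac{\psi(t)}{\log p}=\frac{t^2-1}2+\frac{e^{\sigma(1/t-1)}-1}\sigma .$$

For (i), the last term is nonpositive when $t\ge1$.

For (ii), the last term is at least $-1$, so $\|v\|^2\le(2\tau_0+3)n$. Also $\psi(v_i)\le\Psi(v)$ gives $e^{\sigma(1/v_i-1)}\le\sigma(\tau_0+2)n$. Hence $1/v_i\le2+\log(\tau_0+2)+1/\sigma_0$. The claim follows from $x_is_i/x^Ts=v_i^2/\|v\|^2$. □

## 3. The sparse barrier term

In this section we start from a right-hand side $r^0$ whose norm may be too large for the step (2.2) to be feasible. We repair the step by adding a sparse nonnegative vector. We assume that

$$v\ge\mathbf e,\qquad0<\kappa\le1,\qquad|r^0|\le\frac\kappa4v,\qquad\|r^0\|^2\le\frac{\kappa^2K}8,\tag{3.1}$$

where $K$ is a positive integer. Define

$$T(u):=\max\{|R(r^0+u)|-\kappa v,\ 0\},\qquad u\in\mathbf R^n .$$

Since $R$ is orthogonal, $T$ is nonexpansive. Fixed-point maps built from such reflections are familiar from operator splitting ([10]). Sparsity comes from the following inequality.

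**Lemma 3.1.** *Let $u\ge0$ have support $S$, and let $w:=R(r^0+u)$. If $|w_i|\ge\frac34\kappa v_i+u_i$ for all $i\in S$, then*

$$\sum_{i\in S}\Big(\frac{\kappa^2v_i^2}2+\kappa v_iu_i\Big)+\sum_{i\notin S}w_i^2\le\|r^0\|^2.\tag{3.2}$$

*Proof:* Let $r:=r^0+u$. For $i\in S$ we have $|r_i|\le\frac14\kappa v_i+u_i$, and so

$$w_i^2-r_i^2\ge\tfrac12\kappa^2v_i^2+\kappa v_iu_i .$$

For $i\notin S$ we have $r_i=r_i^0$. Now use $\sum_i(w_i^2-r_i^2)=0$. □

We approximate a fixed point of $T$ by Halpern's iteration.

**Lemma 3.2.** (Lieder [9], with starting point $0$) *Let $T:\mathbf R^n\to\mathbf R^n$ be nonexpansive with a fixed point $u^*$. Let $u^0:=0$ and $u^i:=\frac i{i+1}T(u^{i-1})$ for $i\ge1$. Then*

$$\|u^i-T(u^i)\|\le\frac{2\|u^*\|}{i+1},\qquad i\ge0 .$$

With this sequence we define

$$u:=T(u^{K-1}).\tag{3.3}$$

Computing $u$ takes $K$ solves of (2.2), all with the same matrix.

**Theorem 3.3.** *Assume (3.1), let $u$ be given by (3.3), and take the step (2.2) with $r:=r^0+u$. Then*

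*(i) $u\ge0$ has at most $K/4$ nonzero components, and $v^Tu\le\|r^0\|^2/\kappa$;*

*(ii) $x_+>0$ and $s_+>0$;*

*(iii) $x_+s_+/\mu\ge v^2+vr^0-f$ for a vector $f$ with $0\le f\le\frac25\kappa^2v^2$ and $\sum_if_i\le\|r^0\|^2$.*

*Proof:* We first find a fixed point of $T$. For $0<\lambda<1$ the contraction $\lambda T$ has a fixed point $\hat u\ge0$. On the support of $\hat u$,

$$|R(r^0+\hat u)|_i=\kappa v_i+\hat u_i/\lambda .$$

So Lemma 3.1 applies and gives $\|\hat u\|\le v^T\hat u\le\|r^0\|^2/\kappa\le\kappa K/8$. Any limit point as $\lambda\to1$ is a fixed point $u^*$ of $T$ with $\|u^*\|\le\kappa K/8$.

By Lemma 3.2, $\|u-u^{K-1}\|\le\kappa/4$. Hence $w:=Rr$ and $w':=R(r^0+u^{K-1})$ satisfy $|w-w'|\le\frac14\kappa v$. Let $S$ be the support of $u$. By (3.3), $|w'_i|\le\kappa v_i+u_i$ for all $i$, with equality on $S$. Therefore

$$|w_i|\le\tfrac54\kappa v_i+u_i\ \text{ for all }i,\qquad|w_i|\ge\tfrac34\kappa v_i+u_i\ \text{ for }i\in S.\tag{3.4}$$

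Thus (3.2) holds for $u$.

For (i), (3.2) gives $|S|\le2\|r^0\|^2/\kappa^2\le K/4$ and $\kappa v^Tu\le\|r^0\|^2$.

For (ii), let $\bar w:=\min\{|w|,\frac54\kappa v\}$. By (3.4), $\bar w\le|w|\le\bar w+u$. Hence

$$v+\frac{r-|w|}2\ge v+\frac{r^0-\bar w}2\ge\Big(1-\frac{3\kappa}4\Big)v>0,\qquad v+\frac{r+|w|}2\ge v+\frac{r^0+\bar w}2 .$$

Positivity follows from (2.3).

For (iii), multiplying these two estimates gives $x_+s_+/\mu\ge(v+r^0/2)^2-\bar w^2/4$. Put $f:=\bar w^2/4$. Then $f\le\frac{25}{64}\kappa^2v^2$, and by (3.2),

$$\sum_if_i\le\frac{25}{64}\sum_{i\in S}\kappa^2v_i^2+\frac14\sum_{i\notin S}w_i^2\le\|r^0\|^2.\qquad□$$

## 4. Complexity analysis

The algorithm ties $\mu$ to the duality gap so that $\|v\|^2=36n$, and it maintains $v>\mathbf e$. Part of the barrier term lifts the smallest products. The rest is the correction of Section 3.

**Primal-Dual Algorithm with a $k$-Sparse Barrier Term**

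> **Input:** an integer $1\le k\le n$; an accuracy $\epsilon>0$; a triple $(x,y,s)=(x^0,y^0,s^0)\in\mathcal N(1/12)$.
>
> **begin**
>
> $K:=\lceil k/2\rceil$;
>
> **while** $x^Ts>\epsilon$ **do**
>
> 1. $\mu:=x^Ts/(36n)$; $v:=\sqrt{xs/\mu}$; $z:=v^2-\mathbf e$;
> 2. choose $K$ indices with the smallest values $z_i$, and let $J$ consist of those among them with $z_i\le1$;
> 3. let $\zeta$ be the minimum of $1$ and the $K$th smallest $z_i$;
> 4. $\eta:=\zeta/25$; $\kappa:=\sqrt\eta$; $\alpha:=\frac\eta6\sqrt{K/n}$; $r^0:=-\alpha v+\eta v_J$;
> 5. compute $u$ by (3.3) and solve (2.2) with $r:=r^0+u$;
> 6. $(x,y,s):=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$;
>
> **end**

By construction, $z_i\le\zeta$ for $i\in J$ and $z_i\ge\zeta$ for $i\notin J$. If $\zeta<1$, then $|J|=K$. We write $\mu_+$ and $z^+$ for the values that line 1 assigns to the new iterate.

**Lemma 4.1.** *If $z>0$, then (3.1) holds, $\|r^0\|^2\le3\eta^2K$, and the step is $k$-sparse. Moreover,*

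$$\frac{\mu_+}\mu=1-\alpha+\rho,\qquad\text{where }0\le\rho\le\frac{\eta K}{12n}\le\frac\alpha2 .$$

*Proof:* Since $\alpha\le\eta=\kappa^2$ and $\kappa\le\frac15$, we have $|r^0|\le\eta v\le\kappa v/4$. Since $\|v_J\|^2\le2K$,

$$\|r^0\|^2\le36n\alpha^2+2\eta^2K=3\eta^2K\le\kappa^2K/8 .$$

So Theorem 3.3 applies, and the new triple is strictly feasible. Equation (2.1) holds with $g=\mu v(\eta v_J+u)\ge0$. This vector has at most $K+\lfloor K/4\rfloor\le2K-1\le k$ nonzero components.

By (2.3) and Theorem 3.3 (i), $\mu_+/\mu=1-\alpha+\rho$ with

$$0\le36n\rho=\eta\|v_J\|^2+v^Tu\le2\eta K+3\kappa\eta K\le3\eta K .$$

The last inequality of the lemma follows from $K/n\le\sqrt{K/n}$. □

To count the iterations with $\zeta<1$ we use

$$\Phi(z):=\sum_{i=1}^n\max\Big\{0,\ \log\frac2{z_i}\Big\},$$

a shifted and truncated form of the logarithmic part of the Tanabe–Todd–Ye potential ([16]).

**Lemma 4.2.** *If $z>0$, then $z^+>0$ and*

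$$\Phi(z^+)\le\Phi(z)+\frac K{75}-\frac{|J|}{51}.$$

*Proof:* By Theorem 3.3 (iii) and Lemma 4.1,

$$(1-\alpha+\rho)z^+\ge(1-\alpha)z+\eta v_J^2-f-\rho\mathbf e,\tag{4.1}$$

where $0\le f\le\frac25\eta v^2$, $\sum_if_i\le3\eta^2K$, $\rho\le\eta/12$ and $\alpha\le1/150$.

Let $i\in J$. Then $\eta v_i^2-f_i-\rho\ge(\frac35-\frac1{12})\eta\ge\frac\eta2\ge\frac{z_i}{50}$. So $z_i^+>0$ and

$$\log\frac{z_i}{z_i^+}\le\log\frac{1-\alpha+\rho}{1-\alpha}-\log\frac{51}{50}\le\frac{10}9\rho-\frac1{51}.$$

The $i$th term of $\Phi(z)$ is at least $\log2>\frac1{51}$. Hence its change is also at most $\frac{10}9\rho-\frac1{51}$.

Let $i\notin J$, and put $\beta_i:=(f_i+\rho)/z_i$. Since $v_i^2/z_i=1+1/z_i\le2/\zeta$,

$$\beta_i\le\Big(\frac45+\frac1{12}\Big)\frac\eta\zeta\le\frac1{25},\qquad\sum_{i\notin J}\beta_i\le\frac{3\eta^2K+n\rho}\zeta\le\frac K{25}\Big(\frac3{25}+\frac1{12}\Big).$$

By (4.1), $z_i^+>0$, and the $i$th term of $\Phi$ increases by at most

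$$\log\frac{1-\alpha+\rho}{1-\alpha-\beta_i}\le\frac{10}9(\rho+\beta_i).$$

We sum over all $i$ and use $n\rho\le K/300$. This gives

$$\Phi(z^+)-\Phi(z)+\frac{|J|}{51}\le\frac{10}9\cdot\frac K{25}\Big(\frac3{25}+\frac16\Big)\le\frac K{75}.\qquad□$$

**Theorem 4.3.** *Let $1\le k\le n$, $(x^0,y^0,s^0)\in\mathcal N(1/12)$ and $0<\epsilon<(x^0)^Ts^0$. The algorithm reaches $x^Ts\le\epsilon$ after at most*

$$4\left\lceil300\sqrt{\frac{2n}k}\,\log\frac{(x^0)^Ts^0}\epsilon\right\rceil$$

*iterations. Every step is $k$-sparse and needs at most $\lceil k/2\rceil+1$ solves with one matrix. Every iterate lies in $\mathcal N(1/36)$ and satisfies $\Psi(v)\le\frac{35}2n\log p$ for all $p\ge e$ and $q\ge1$.*

*Proof:* Initially $z\ge2\mathbf e$, so $\Phi(z)=0$. By Lemmas 4.1 and 4.2 and induction, all steps are $k$-sparse and $v>\mathbf e$ throughout. Together with Lemma 2.2 (i), this proves the statements on the iterates.

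Let $N_1$ and $N_2$ count the iterations with $\zeta=1$ and $\zeta<1$ in any initial part of the run. By Lemma 4.1 the gap never increases. When $\zeta=1$, it is multiplied by at most $1-\frac1{300}\sqrt{K/n}$. Hence

$$N_1\le\left\lceil300\sqrt{n/K}\,\log\frac{(x^0)^Ts^0}\epsilon\right\rceil .$$

When $\zeta<1$ we have $|J|=K$, so $\Phi$ decreases by at least $K/51-K/75\ge K/225$. Otherwise $\Phi$ increases by at most $K/75$. Since $\Phi\ge0$, we obtain $N_2\le3N_1$. The bound follows from $K\ge k/2$. □

**Remark 4.4.** For $k=1$, Theorem 3.3 (i) gives $u=0$, so one solve per iteration suffices. The barrier term is either zero or has the single component $6\sqrt n\,\alpha x_js_j$, where $x_js_j$ is a smallest product. Given $p$ and $q$, let $t_*$ solve

$$t_*^{-3}p^{q(1/t_*-1)}=6\sqrt n .$$

The direction is then (1.3) with target $\mu=x_js_j/t_*^2$, with only the largest barrier component retained, or none. The bound $\mathcal O(\sqrt nL)$ does not depend on $p$ or $q$.

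**Remark 4.5.** With standard dense linear algebra, forming and factoring the normal matrix costs $\mathcal O(m^2n)$, and each solve costs $\mathcal O(mn)$. So for $k=m$ an iteration has the usual order of cost, and the iteration bound is $\mathcal O(\sqrt{n/m}\,L)$.

## 5. A matching lower bound

Fix $0<\gamma\le1$ and define constants depending only on $\gamma$:

$$C_0:=\frac{80}{\gamma^2},\quad C_1:=2+\log\frac{256C_0}\gamma,\quad C_2:=4+\frac{C_1}4,\quad C_3:=8C_0e^{128C_0C_2},\quad D:=2\sqrt{C_3}.$$

Let $0<\epsilon\le1$, $L:=\log\frac n\epsilon$ and $1\le k\le n/L^4$. Throughout this section $n$, and hence $L\ge\log n$, is sufficiently large in terms of $\gamma$.

The problem is built on two grids. The fine grid forces many steps, and the coarse grid rules out very long ones. Put

$$M_1:=k,\qquad M_2:=\Big\lfloor\frac n{D^2L^2}\Big\rfloor,\qquad h_\nu:=D\sqrt{M_\nu/n}\quad(\nu=1,2).$$

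Then $M_1\le M_2$, $M_2\ge n/(2D^2L^2)$ and $h_1\le h_2\le1/L$.

The *nodes of level $\nu$* are the numbers $e^{ih_\nu}$, $i\in\mathbf Z$, that lie in $[e^{-L},e^L]$. To each such node we attach $M_\nu$ pairs of variables $(x_j,x_j')$. If pair $j$ is attached to the node $a_j$ of level $\nu$, its *weight* is

$$\omega_j:=\frac{h_\nu a_j}{M_\nu}=\frac{D^2a_j}{nh_\nu}.$$

Level $\nu$ has at most $3LM_\nu/h_\nu=3Lh_\nu n/D^2\le3n/D^2$ pairs. So the pairs use at most $n/2$ variables. We add variables $x_i$, $i\in I$, to bring the total to $n$, and consider

$$\min\Big\{\sum_ja_jx_j':\ \ x_j+x_j'=\omega_j\ \text{ for all }j,\quad\sum_jx_j'=\sum_{i\in I}x_i,\quad x_j,x_j',x_i\ge0\Big\}.\tag{5.1}$$

The constraint matrix has full row rank. The dual equations say that, for some $t$,

$$s_i=t\quad(i\in I),\qquad s_j-s_j'=t-a_j\quad\text{for all pairs }j.\tag{5.2}$$

Both problems are strictly feasible. The duality gap is

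$$G=\sum_j\big(x_js_j+(t+s_j')x_j'\big).\tag{5.3}$$

**Lemma 5.1.** *For a strictly feasible triple of (5.1) we have*

*(i) $t\le\max\{4\sqrt G,\ 8e^{-L}\}$ if $G\le4/\gamma$;*

*(ii) $G\le C_0t^2$ if the triple lies in $\mathcal N(\gamma)$.*

*Proof:* For (i), let $t>8e^{-L}$ and $t':=\min\{t,e^L\}$. By (5.2), the $j$th term of (5.3) is at least $\omega_j(t-a_j)$, and all terms are positive. The interval $[t'/8,t'/2]$ contains at least $1/h_1$ nodes of level 1. The pairs at each of these nodes contribute at least $h_1t'^2/16$. Hence $G\ge t'^2/16$. Since $e^{2L}/16>4/\gamma$, we have $t'=t$.

For (ii), summing geometric series shows that the pairs with $a_j\le a$ have total weight at most $4a$. Take $a:=5t/\gamma$. If $a_j>a$, then $s_j'>a_j-t\ge4t/\gamma$. Since $|I|\ge n/2$,

$$\frac{\gamma G}2\le t\sum_{i\in I}x_i=t\sum_jx_j'\le\frac{20t^2}\gamma+\frac{\gamma G}4.\qquad□$$

Now consider a sequence of $k$-sparse steps whose iterates lie in $\mathcal N(\gamma)$, starting at the center with gap $G_0=1$. Let $t_l,G_l$ belong to iterate $l$, and let $\alpha_l$ belong to the step leaving it. We stop at the first index $N$ with $G_N\le e^{-L}$. We shall derive a contradiction from the assumption

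$$N\le\frac L{8D^2}\sqrt{n/k}.\tag{5.4}$$

Call a variable *touched* if its component of $g$ is positive in some step. A pair is *clean* if neither of its variables is touched. A node is *spoiled* if none of its pairs is clean.

By (5.4) and $k\le n/L^4$, at most $kN\le n/(8D^2L)$ variables are touched. So at least $n/4$ variables of $I$ are untouched. At most $kN/M_1=N$ nodes of level 1 and at most $kN/M_2\le L/4$ nodes of level 2 are spoiled.

For an untouched variable, (2.1) reads $x_i^+/x_i+s_i^+/s_i=2-\alpha$, where $+$ marks the next iterate. Both ratios are positive, so

$$\alpha<2,\qquad s_i^+<2s_i,\qquad x_i^+s_i^+\le(1-\alpha/2)^2x_is_i\le e^{-\alpha}x_is_i.\tag{5.5}$$

For $l<N$, let $\pi_l$ be the number of spoiled nodes of level 2 in $[t_l/2,t_l]$. Put

$$\delta_l:=(\pi_l+2)h_2\le\tfrac12 .$$

**Lemma 5.2.** *Under (5.4) we have*

*(i) $t_l^2/16\le G_l\le C_0t_l^2$ and $2e^{-L}\le t_l\le e^L$ for $l<N$, and $t_N\le4e^{-L/2}$;*

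*(ii) $\sum_{l<N}\alpha_l\delta_l\le C_2$.*

*Proof:* The sum of the products $x_is_i$ over the untouched $i\in I$ lies between $\gamma G/4$ and $G$. By (5.5),

$$G_{l'}\le\frac4\gamma\exp(-\alpha_l-\dots-\alpha_{l'-1})\,G_l,\qquad l\le l'\le N.\tag{5.6}$$

In particular, $G_l\le4/\gamma$ for all $l$. Since $G_l>e^{-L}$ for $l<N$ and $G_N\le e^{-L}$, Lemma 5.1 gives (i).

For (ii), (5.6) and $\alpha_{N-1}<2$ give

$$\sum_{l<N}\alpha_l\le2+\log(4/\gamma)+L\le2L .$$

Next fix $a>0$. By (i), the gaps at any two indices $l<N$ with $a\le t_l\le2a$ have ratio at most $64C_0$. Applying (5.6) to the first and last such index shows that the sum of $\alpha_l$ over these indices is at most $C_1$. Summing over the spoiled nodes $a$ of level 2 gives $\sum_l\alpha_l\pi_l\le C_1L/4$. Since $h_2\le1/L$, (ii) follows. □

The next lemma shows that a step cannot go far past an unspoiled node.

**Lemma 5.3.** *Under (5.4), the following hold for every $l<N$.*

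*(i) If $a$ is an unspoiled node of level $\nu$ and $a\le t_l\le2a$, then $t_{l+1}>e^{-h_\nu}a$.*

*(ii) $t_{l+1}\ge e^{-\delta_l}t_l\ge t_l/2$.*

*Proof:* We use induction on $l$ and assume (ii) for all earlier steps.

For (i), take a clean pair $j$ at $a$, and let $U:=x_js_j+x_j's_j'$. Let $l_0\le l$ be the first index with $t_{l_0}\le2a$. Consider a step with index less than $l_0$, and omit this index. From (2.1), (5.2) and $\Delta x_j'=-\Delta x_j$ we get

$$U^+=(1-\alpha)U+\Delta x_j\Delta t,\qquad\Delta x_j=-\frac{\Delta t+\alpha(t-a)}{s_j/x_j+s_j'/x_j'}.$$

Here $t/2<t-a<s_j$, and $-\Delta t\le\delta t$ by the induction hypothesis. Hence

$$\Delta x_j\Delta t\le\frac{x_j}{s_j}\,\alpha(t-a)\,\delta t\le\alpha\delta x_jt\le2\alpha\delta U .$$

Since $g\ge0$ and $\Delta x^T\Delta s=0$, we have $G^+/G\ge1-\alpha$. By Lemma 5.2 (i) and $t^+\ge t/2$, we also have $G^+/G\ge1/(64C_0)$. Therefore

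$$\frac{U^+}{G^+}\le(1+128C_0\alpha\delta)\frac UG .$$

Initially $U/G=2/n$. So Lemma 5.2 gives

$$U_{l_0}\le\frac2ne^{128C_0C_2}\,C_0(2a)^2=\frac{C_3a^2}n .$$

By (5.5), $U$ never increases, so the same bound holds for $U_l$.

At iterate $l$ we have $s_j\ge s_j'$, because $t_l\ge a$. Hence

$$s_j'\le\frac{U_l}{\omega_j}\le\frac{C_3h_\nu a}{D^2}=\frac{h_\nu a}4 .$$

By (5.2) and (5.5), $a-t_{l+1}<(s_j')^+<2s_j'\le h_\nu a/2$. Since $1-h_\nu/2\ge e^{-h_\nu}$, (i) follows.

For (ii), consider the $\pi_l+1$ largest nodes of level 2 that do not exceed $t_l$. They exist by Lemma 5.2 (i), and they lie in

$$[e^{-(\pi_l+1)h_2}t_l,\ t_l]\subset[t_l/2,\ t_l].$$

One of them is unspoiled, and applying (i) to it proves (ii). □

**Theorem 5.4.** *For every $0<\gamma\le1$ there are $c_\gamma>0$ and $n_\gamma$ with the following property. Let $n\ge n_\gamma$, $0<\epsilon\le1$ and $1\le k\le n/\log^4\frac n\epsilon$. Then there is an LO problem with $n$ variables on which every sequence of $k$-sparse steps that starts at the $1$-center, has its iterates in $\mathcal N(\gamma)$, and reaches $x^Ts\le\epsilon$ has at least*

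$$c_\gamma\sqrt{\frac nk}\,\log\frac n\epsilon$$

*steps.*

*Proof:* We take (5.1) with its right-hand side multiplied by $n$. This multiplies $x$ and the gap by $n$, and it preserves $\mathcal N(\gamma)$ and $k$-sparsity. So it suffices to show that (5.4) is impossible. We may then take $c_\gamma:=1/(8D^2)$.

Assume (5.4). By Lemma 5.2 (i), $t_0\ge C_0^{-1/2}$ and $t_N\le4e^{-L/2}$. So $(t_N,t_0]$ contains at least $L/(3h_1)$ nodes of level 1. At most $N$ of them are spoiled.

For each unspoiled one, say $a$, there is an $l<N$ with $t_{l+1}<a\le t_l$. By Lemma 5.3 (ii), $t_l<2a$. By Lemma 5.3 (i), $a$ then lies in $(t_{l+1},e^{h_1}t_{l+1})$. This interval contains at most one node of level 1, so there are at most $N$ such unspoiled nodes. Hence

$$2N\ge\frac L{3h_1}=\frac L{3D}\sqrt{n/k},$$

which contradicts (5.4). □

**Remark 5.5.** The theorem allows the steps to be chosen with full knowledge of the problem, and it puts no upper bound on the entries of $g$. By Lemma 2.2 (ii), it covers $k$-sparse methods whose iterates satisfy $\Psi(v)=\mathcal O(n\log p)$ when $q\log p$ is at least a constant multiple of $\log n$.

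Some restriction on $k$ is necessary. Any two strictly feasible triples are joined by a single $n$-sparse step, with $\alpha=2$ and $g=sx_++xs_+$.

## 6. Concluding remarks

The barrier term of the kernel in [4] concentrates on few components, and we have determined what a term with $k$ components can achieve. For large $n$, $\epsilon\le1$ and $k\le n/\log^4\frac n\epsilon$, the worst-case number of $k$-sparse steps needed in $\mathcal N(1/36)$, starting from the $1$-center, is $\Theta(\sqrt{n/k}\,\log\frac n\epsilon)$. In particular, one component already gives the small-update bound in a neighborhood of large-update size.

The lower bound uses both $g\ge0$ and the wide neighborhood, and we do not know the optimal order without them. It also remains to decide whether the barrier term can be found with substantially fewer than $k$ solves, and whether terms of rank $k$ play the same role in semidefinite optimization.
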